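# The Number of Minors Needed to Test Strict Mere Positive Subdefiniteness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real symmetric matrix of order $n$ with nonpositive entries and no zero row is strictly merely positive subdefinite exactly when its principal minors are nonpositive. We determine how far this criterion can be shortened when the minors are chosen independently of the matrix. A list of $(4+o(1))2^n/n$ principal minors suffices, and no criterion based on the signs of a fixed list of minors, principal or not, does asymptotically better. The main step is an asymptotic solution, for $2\le k\le n/2$, of Sterboul's problem on families that contain a transversal of every partition of an $n$-set into $k$ parts.

## 1. INTRODUCTION

Positive subdefinite matrices originate in the work of Martos [9] on quadratic forms that are quasiconvex on the nonnegative orthant. Ferland [6] presents two determinantal criteria for them, both from Cottle and Ferland [5]. One is necessary and sufficient and involves all principal minors. The other concerns strict mere positive subdefiniteness and involves only the $n$ leading minors, but it is only sufficient. Ferland also shows that singularity passes from principal submatrices to larger ones, which suggests that many minors are redundant.

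We measure this redundancy. If zero rows are allowed, no minor of order at least two can be dropped. If they are excluded, as they are in the strict case, the shortest necessary and sufficient list has
$$(4+o(1))\,2^n/n$$
members. The lists considered here are fixed in advance. Minors chosen after inspecting the matrix are another matter: Zhang and Ding [14] test positive semidefiniteness with $n(n+1)/2$ of those.

The question reduces to one raised by Sterboul [13] and by Arocha, Bracho and Neumann-Lara [1]. Let $f(n,k)$ be the least size of a family of $k$-subsets of an $n$-set that contains a transversal of every partition into $k$ parts. A counting argument gives
$$f(n,k)\ge \frac{2}{n-k+2}\binom nk\qquad(2\le k\le n).\tag{1}$$
Bujtás and Tuza [3] proved that (1) is asymptotically exact for $k=o(n^{1/3})$, the widest range known to us. They also showed that it is not exact, even asymptotically, for $k=n-2$. The matrix problem is governed by $k\approx n/2$, and we prove that (1) is asymptotically exact throughout $2\le k\le(\frac12+o(1))n$. The construction is probabilistic, and we give no rate of convergence.

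Several tools are borrowed. Selecting sets by their sum is the method of Graham and Sloane [7]. Repairing a partial cover on a reserved part of the ground set comes from work on covering codes and Turán systems [4, 8, 10]. We also use the Preparata codes [11] as presented in [2], and an iteration of small random steps in the spirit of Rödl [12].

Sec. 2 fixes the notation. The criteria are derived in Sec. 3 from the estimate of $f(n,k)$. In Sec. 4 we construct a coloring of the subsets of a finite set, and in Sec. 5 we use it to prove that estimate.

## 2. PRELIMINARIES

Let $D$ be a real symmetric matrix of order $n$. It is *positive subdefinite* if $x^TDx<0$ implies that $Dx\ge0$ or $Dx\le0$ entrywise, and *strictly* so if these last inequalities are strict. The word *merely* excludes positive semidefinite matrices. We write $[n]=\{1,\dots,n\}$, and $D[S]$ is the principal submatrix indexed by $S$.

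**Theorem 2.1** [5, 9; see 6, Sec. 3]. *A merely positive subdefinite matrix is nonzero and has nonpositive entries. For a nonzero symmetric $D$ with nonpositive entries, the following are equivalent:*

(i) *$D$ is merely positive subdefinite;*

(ii) *$D$ has exactly one negative eigenvalue;*

(iii) *all principal minors of $D$ are nonpositive.*

*When they hold, $D$ is strictly merely positive subdefinite if and only if it has no zero row.*

Let $\mathcal D_n$ be the set of symmetric matrices of order $n$ with nonpositive entries and no zero row. A *test* is a family $\mathcal F$ of subsets of $[n]$ such that every $D\in\mathcal D_n$ with $\det D[S]\le0$ for all $S\in\mathcal F$ is strictly merely positive subdefinite. Let $N(n)$ be the least size of a test.

A *box* in a set $X$ is a family of disjoint nonempty subsets of $X$, called its parts. A *transversal* consists of one element from each part. The parts with at least two elements are called *proper*. A family is *complete* on $X$ if it contains a transversal of every partition of $X$. The least size of a complete family on $[n]$ is $\tau(n)=\sum_k f(n,k)$.

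We write $S+z$, $S-z$ and $S\triangle z$ for adding, removing and switching an element. If $c$ maps $X$ to an abelian group, then $c(S)=\sum_{x\in S}c(x)$. The measure $\mu_q$ is the law of a random subset containing each element independently with probability $q$. We use the Cauchy–Davenport inequality
$$|A+B|\ge\min\{p,\ |A|+|B|-1\},$$
which holds for nonempty subsets of any vector space over $\mathbb F_p$.

For completeness, here is the proof of (1). Fix a $(k-2)$-set $R$. The pairs that extend $R$ to a member of the family form a connected graph on $[n]\setminus R$, since every partition into the singletons of $R$ and two further parts has a transversal in the family. Hence $\binom k2f(n,k)\ge(n-k+1)\binom n{k-2}$, which is (1).

## 3. CRITERIA IN TERMS OF MINORS

The first result bounds every criterion from below.

**Theorem 3.1.** *Suppose that the signs of a fixed list of minors, principal or not, determine whether a symmetric matrix of order $n$ with all entries negative is merely positive subdefinite. Then for $2\le k\le n$ the list contains at least $f(n,k)$ minors of order $k$.*

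*Proof.* Let $E=V^T\Delta V$, where $V$ is $(k-1)\times k$ and $\Delta=\operatorname{diag}(-1,1,\dots,1)$. The entries of $E$ are all negative on a nonempty open set of matrices $V$. Each minor of $E$ of order $h<k$ is a nonzero polynomial in $V$. To see this, let the columns of $V$ in its row set, and likewise those in its column set, be the first $h$ unit vectors in some order.

We may therefore choose $V$ so that $E$ has negative entries and no vanishing minor of order less than $k$. Then $E$ has one negative and one zero eigenvalue. For small $\varepsilon>0$, the matrices $E+\varepsilon I$ and $E-\varepsilon I$ have negative entries, and their minors of order less than $k$ have the same signs. The first has one negative eigenvalue and the second has two.

Given a partition of $[n]$ into $k$ parts, let $\pi(i)$ be the number of the part containing $i$. Let $D_\pm$ have entries $(E\pm\varepsilon I)_{\pi(i)\pi(j)}$. Repeating rows and columns preserves the number of negative eigenvalues, so $D_+$ is merely positive subdefinite and $D_-$ is not.

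A minor of $D_\pm$ vanishes if two of its rows, or two of its columns, belong to one part. Hence a minor that has different signs on $D_+$ and $D_-$ has a transversal as its row set. The row sets of the listed minors of order $k$ thus include a transversal of every partition into $k$ parts. ∎

Placing $E\pm\varepsilon I$ on a $k$-set $S$, with zeros elsewhere, gives two matrices distinguished only by the sign of $\det D[S]$. So when zero rows are allowed, all $2^n-n-1$ principal minors of order at least two are needed.

**Theorem 3.2.** *For $1\le m<n$, let $\mathcal T_m$ be complete on $[m]$. The sets $T\cup\{m+1\}$ with $T\in\mathcal T_m$, together with all sets of size $3$ or $4$ that contain $1$, form a test.*

*Proof.* Let $D\in\mathcal D_n$ have at least two negative eigenvalues. Let $M=D[\{1,\dots,m+1\}]$ be the first leading submatrix with this property. By interlacing it has exactly two. We find a positive minor in the list.

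Suppose that $M$ has a zero row $i$, and take $i=1$ if possible. Let $a$ be a nonzero row of $M$, with $a=1$ if $i\ne1$. If $d_{aa}\neq0$, put $I=\{a\}$. Otherwise put $I=\{a,a'\}$, where $a'\le m+1$ and $d_{aa'}\ne0$. In both cases $\det D[I]<0$. There is a $j>m+1$ with $d_{ij}\ne0$, and
$$\det D[I\cup\{i,j\}]=-d_{ij}^2\det D[I]>0 .$$
This index set contains $1$ and has size $3$ or $4$.

Now suppose that $M$ has no zero row, and let $r$ be its rank. If the columns indexed by $S$ are a basis of the column space, then $M$ is congruent to $M[S]\oplus0$ and $M[S]$ is nonsingular. Thus $M[S]$ has exactly two negative eigenvalues, and $\det M[S]>0$. By the minimality of $m$, every such $S$ contains $m+1$.

The first $m$ columns therefore span a space of dimension $r-1$. Choose a chain $0=U_0\subset\dots\subset U_{r-1}$ of subspaces spanned by some of these columns. Partition $[m]$ according to the difference $U_h\setminus U_{h-1}$ in which each column lies. Every transversal indexes independent columns. So for some $T\in\mathcal T_m$ the set $T\cup\{m+1\}$ indexes a basis. ∎

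The next result is proved in Sec. 5.

**Theorem 3.3.** *If $k=k(n)\ge2$ and $\limsup k/n\le\frac12$, then*
$$f(n,k)=(2+o(1))\frac1{n-k}\binom nk .$$

**Corollary 3.4.** *$N(n)=(4+o(1))2^n/n$. Every fixed list of minors whose signs decide strict mere positive subdefiniteness on $\mathcal D_n$ has at least $(4-o(1))2^n/n$ members.*

*Proof.* Only $o(2^n/n)$ subsets of $[n]$ have a size differing from $n/2$ by more than $n^{2/3}$. Theorem 3.3 therefore gives $\tau(n)=(4+o(1))2^n/n$. By Theorem 3.1, every list has at least $\tau(n)-1$ members. By Theorem 3.2,
$$N(n)\le\sum_{m<n}\tau(m)+O(n^3)=(4+o(1))2^n/n. \qquad ∎$$

The same count holds for testing positive semidefiniteness of matrices with positive diagonal. Take $\Delta=I$ in Theorem 3.1, and in Theorem 3.2 use the first leading submatrix that has a negative eigenvalue. In this respect, passing from semidefinite to subdefinite matrices costs nothing asymptotically.

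## 4. A COLORING OF SUBSETS

Fix $q\in[0,\frac12]$, and let $\chi$ color the subsets of $[b]$. Call a pair $(R,z)$, with $R\subseteq[b]$ and $z\in[b]$, *bad* if some $z'\ne z$ satisfies
$$|R\triangle z'|=|R\triangle z|\quad\text{and}\quad\chi(R\triangle z')=\chi(R\triangle z).$$
The *defect* of $\chi$ is the probability that $(R,z)$ is bad when $R$ has law $\mu_q$ and $z$ is uniform.

Coloring a set by its sum modulo $b$ gives defect zero with $b$ colors. A typical $R$ has about $(1-q)b$ neighbors $R+z$. We show that this smaller number of colors is nearly enough.

**Theorem 4.1.** *Let $0<\varepsilon\le1$ and $\delta>0$. For arbitrarily large $b$ there is a coloring with at most $(1+\varepsilon)(1-q)b$ colors and defect at most $\delta$.*

### 4.1. The Preparata partition

Let $L\ge16$ be a power of $4$, and let $e_1,\dots,e_L$ be the unit vectors of $\mathbb F_2^L$. The following fact is essentially the partition of the extended Hamming code into Preparata codes [2].

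**Lemma 4.2.** *There is a set $H$, comprising a fraction $1/L$ of the words of even weight, with the following properties. Each word $u$ of odd weight has a unique coordinate $\ell(u)$ with $u+e_{\ell(u)}\in H$. There is a map $\psi$ on the odd words, with at most $L/2$ values, such that for every even word $v\notin H$ and all $i\ne j$,*
$$\psi(v+e_i)=\psi(v+e_j)\quad\text{only if}\quad i=\ell(v+e_j).$$

*Proof.* Let $K$ be the field of order $L/2$, and regard words as pairs $(A,B)$ of subsets of $K$. Let $H$ consist of the pairs with $|A|,|B|$ even and $\sum_Ax=\sum_Bx$. The statements about $|H|$ and $\ell$ are immediate. On $H$ define
$$\psi_0(A,B)=\sum_Ax^3+\Big(\sum_Ax\Big)^3+\sum_Bx^3 .$$

Two words of $H$ at distance $4$ have different values of $\psi_0$. Indeed, suppose first that they differ in four elements $x_1,\dots,x_4$ of one copy of $K$. These sum to zero, and the values differ by $(x_1+x_2)(x_1+x_3)(x_2+x_3)\ne0$. Otherwise the words differ by $(\{x,x+a\},\{y,y+a\})$ with $a\neq0$. The values then differ by $a^3(\omega^2+\omega+1)$, where $\omega=(x+y+\sum_Ax')/a$. This is nonzero because $K$ has odd degree over $\mathbb F_2$.

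Put $\psi(u)=\psi_0(u+e_{\ell(u)})$. For even $v\notin H$, the map $j\mapsto\ell(v+e_j)$ is an involution without fixed points. Two different orbits give words of $H$ at distance $4$. ∎

### 4.2. Removing colors

**Lemma 4.3.** *Let $q>0$, $0<\varepsilon\le1$, $0<\eta\le\frac12$ and $\kappa\ge(1+\varepsilon)(1-q)$. Suppose that, along a sequence $b\to\infty$, there are colorings $\chi$ on $[b]$ with at most $(\kappa+o(1))b$ colors and defect at most $\delta+o(1)$. Then there are colorings on $[Lb]$ with at most $((1-\eta)\kappa+o(1))Lb$ colors and defect at most*
$$\delta+\frac1L+\frac{300\eta^2}{\varepsilon^2}+o(1).$$

*Proof.* Regard the colors of $\chi$ as elements of $\Gamma=\mathbb Z_M\times\mathbb Z_M$, where $M^2=(\kappa+o(1))b$. Let $\Gamma_0\subset\Gamma$ consist of the elements whose second coordinate lies in a fixed set of size $\lfloor\eta M\rfloor$.

Divide $[Lb]$ into $L$ classes, each identified with $[b]$, and write $S=(S_1,\dots,S_L)$. For each class $j$ and each size $h$, take an independent uniformly random permutation $\pi_{j,h}$ of $\Gamma$. For $A\subseteq[b]$ put
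$$y_j(A)=\pi_{j,|A|}(\chi(A)),\qquad \Lambda_j(A)=\{y_j(A\triangle z):z\in[b]\}.$$
The set $\Lambda_j(A)$ is the union of two independent uniformly random subsets of $\Gamma$, of fixed sizes $a^+\le b-|A|$ and $a^-\le|A|$. Put $\varphi(A)=(1-a^+/M^2)(1-a^-/M^2)>0$ when both sizes are below $M^2$, and $\varphi(A)=0$ otherwise.

*The new coloring.* Let $u(S)$ be the word $(|S_j|\bmod2)_j$, with $e_1$ added if necessary to make its weight odd. Let $\ell=\ell(u(S))$, and let $\sigma(S)=\sum_{j\ne\ell}y_j(S_j)$.

Form a sequence of length $L$ with $M$ in position $\ell$. In each other position $j$ put the first coordinate of $y_j(S_j)$, read as an integer in $[0,M)$. If the entries are distinct, let $\operatorname{sgn}S$ be the sign of the permutation that sorts them, and color $S$ as follows.

(a) If $\sigma(S)\notin\Gamma_0$, give $S$ the color $(\psi(u(S)),\sigma(S),\operatorname{sgn}S)$.

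(b) If $\sigma(S)\in\Gamma_0$, call $\sigma(S)+t$ a *target* if $t\in\{0\}\times\mathbb Z_M$, $\sigma(S)+t\notin\Gamma_0$, and
$$y_j(S_j)+t\notin\Lambda_\ell(S_\ell)\quad\text{for all }j\ne\ell .$$
If there is a target, and there are at least $\varphi(S_\ell)^{L-1}M/4$ of them, choose one, say $\gamma$, uniformly and independently for each $S$. Give $S$ the color $(\psi(u(S)),\gamma,-\operatorname{sgn}S)$.

All remaining sets receive one extra color $*$. The number of colors is at most $L(M^2-|\Gamma_0|)+1$, as required.

*The defect.* Fix $(R,z)$ with $z$ in class $j$, and put $S=R\triangle z$. There is an even word $v$ such that $u(R\triangle z')=v+e_i$ for every $z'$ in every class $i$. We discard the pairs $(R,z)$ for which $(R_j,z)$ is bad for $\chi$, or $v\in H$, or some $|R_i|$ differs from $qb$ by more than $b^{2/3}$. Since $v$ is asymptotically uniform, these pairs have total probability at most $\delta+1/L+o(1)$.

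For the remaining pairs, $\ell=\ell(u(S))\ne j$. Moreover $q\le\frac12$ gives $a^\pm\le(1-\varepsilon/3)M^2$ for large $b$, so $\varphi=\varphi(S_\ell)\ge\varepsilon^2/9$.

The labels $y_i(S_i)$, $i\neq\ell$, are independent and uniform, so their first coordinates are distinct with probability $1-o(1)$. Given such labels, different shifts $t$ test disjoint sets of $L-1$ points against $\Lambda_\ell(S_\ell)$. One test succeeds with probability $\varphi^{L-1}+o(1)$, and two with probability $\varphi^{2L-2}+o(1)$. By Chebyshev's inequality, $S$ has color $*$ with probability $o(1)$.

Suppose now that $S'=R\triangle z'\neq S$ has the same size as $S$ and the same color, other than $*$. By Lemma 4.2, $z'$ lies in class $\ell$ or in class $j$.

Let $z'$ lie in class $\ell$. Then $\ell(u(S'))=j$. The labels $y=y_j(S_j)$ and $y'=y_\ell(S'_\ell)$ satisfy
$$y\in\Lambda_j(S'_j),\qquad y'\in\Lambda_\ell(S_\ell),\qquad\sigma(S')-\sigma(S)=y'-y .$$
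Equality of the colors forces $y$ and $y'$ to have the same first coordinate. The two sequences then differ by a transposition, so $\operatorname{sgn}S'=-\operatorname{sgn}S$. Hence exactly one of the two sets was colored by rule (b). If it is $S$, its shift satisfies $y+t=y'\in\Lambda_\ell(S_\ell)$, which is forbidden. The case of $S'$ is symmetric. Thus $z'$ cannot lie in class $\ell$.

Let $z'$ lie in class $j$. Since $(R_j,z)$ is not bad, $y'=y_j(S'_j)$ differs from $y$. Again their first coordinates must agree, so now $\operatorname{sgn}S'=\operatorname{sgn}S$. As $\sigma(S')\ne\sigma(S)$, both sets were colored by rule (b).

The probability that $\sigma(S)\in\Gamma_0$ is at most $\eta$. Given the labels of $S$, the expected number of $z'$ for which $y'\ne y$ has the right first coordinate and $\sigma(S')\in\Gamma_0$ is at most
$$b\eta M/(M^2-1)\le(2+o(1))\eta M.$$
Given $y'$ as well, a common target of $S$ and $S'$ requires $2L-3$ distinct points to avoid $\Lambda_\ell(S_\ell)$. This has probability at most $\varphi^{2L-3}$. So the two sets choose the same target with probability at most
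$$\frac{M\varphi^{2L-3}}{(\varphi^{L-1}M/4)^2}=\frac{16}{\varphi M}.$$
The product of the three estimates is $(32+o(1))\eta^2/\varphi\le300\eta^2/\varepsilon^2$. The expected defect thus satisfies the stated bound, and so does some outcome. ∎

*Proof of Theorem 4.1.* For $q=0$ use the sum modulo $b$. For $q>0$ start from that coloring, with $\kappa=1$, and apply Lemma 4.3 until $\kappa<(1+\varepsilon)(1-q)$. At most $2/\eta$ steps are needed. The final defect is at most $2/(\eta L)+600\eta/\varepsilon^2+o(1)$. Choose $\eta$ small, and then $L$ large. ∎

## 5. FAMILIES OF TRANSVERSALS

### 5.1. Gluing

Call a pair $(G,W)$ of families of subsets of $X$ *admissible* if it has the following property. Whenever all transversals of a box in $X$ lie in $W$, we have $T+z\in G$ for some transversal $T$ and some $z\in X$ outside all the parts.

**Lemma 5.1.** *Let $(G,W)$ be admissible on $X$, and let $F$ be complete on a set $Y$ disjoint from $X$. The sets $S$ such that either $S\cap X\in G$, or $S\cap X\notin W$ and $S\cap Y\in F$, form a complete family on $X\cup Y$.*

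*Proof.* Given a partition, consider the box formed by the parts contained in $X$. If one of its transversals is not in $W$, use $F$ to represent the other parts inside $Y$. Otherwise take $T+z\in G$. The element $z$ represents a part that meets $Y$, and the remaining parts can be represented inside $Y$ arbitrarily. ∎

A crude bound will suffice on the reserved set $Y$.

**Lemma 5.2.** *For $q\le\frac23$ there is a complete family $F$ on $[n]$ with $\mu_q(F)\le12000/n$.*

*Proof.* Let $X=\mathbb Z_p$, with $p$ an odd prime, and let $s(T)$ be the sum of the elements of $T$. For $\rho,\rho'\in\mathbb Z_p$, let $G=\{S:s(S)\in\{\rho,\rho+1\}\}$. Let $W$ consist of the sets $T$ with $s(T)\in\rho'+\{0,2,\dots,p-3\}$ that contain neither $\rho-s(T)$ nor $\rho+1-s(T)$.

Suppose that a box violates admissibility. Let $\Sigma$ be the set of sums of its transversals, and let $d=\sum(|Q_i|-1)$, summed over its parts $Q_i$. The $2|\Sigma|$ elements $\rho-s$ and $\rho+1-s$, for $s\in\Sigma$, are distinct and lie in proper parts. Hence $2|\Sigma|\le2d$. But Cauchy–Davenport gives $|\Sigma|\ge d+1$. So $(G,W)$ is admissible.

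For uniformly random $\rho,\rho'$, the expectation of $\mu_q(G)$ is $2/p$, and that of $\mu_q(W)$ is $(1-q)^2(p-1)/(2p)\ge1/27$. The lemma is trivial for $n\le12000$. For larger $n$ choose $p\in[n/108,n/54]$. Lemma 5.1 and induction give a complete family of measure at most
$$\frac{216}n+\frac{26}{27}\cdot\frac{54}{53}\cdot\frac{12000}n\le\frac{12000}n. \qquad ∎$$

### 5.2. A dimension bound

In this subsection $p$ is an odd prime, and the dimension of a set is that of its affine span.

**Lemma 5.3.** *Let $A,B$ be subsets of a vector space over $\mathbb F_p$, with $|A|,|B|\ge2$ and $|A+B|<p$. If $A+B$ has dimension $e$, then $|A+B|\ge|A|+|B|+e-2$.*

*Proof.* Put $\operatorname{ex}(A,B)=|A+B|-|A|-|B|+1\ge0$. We show by induction that $\operatorname{ex}(A,B)\ge e-1$. Let $e\ge2$, and let bars denote images modulo a line spanned by a difference of two elements of $B$. Interchanging $A$ and $B$ if $|\bar A|=1$, we may assume that $|\bar A|\ge2$. Write $A_x$ and $B_y$ for the fibers, and choose $y_0$ with $|B_{y_0}|\ge2$.

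For $x\in\bar A$, the coset $x+y_0$ contains at least $|A_x|+|B_{y_0}|-1$ elements of $A+B$. By Cauchy–Davenport and Hall's theorem, we can assign to the elements $y\in\bar B\setminus\{y_0\}$ distinct cosets in $(\bar A+y)\setminus(\bar A+y_0)$. The coset assigned to $y$ contains at least $|B_y|$ elements of $A+B$. Each of the remaining $\operatorname{ex}(\bar A,\bar B)$ cosets contains at least one. Adding these counts gives
$$\operatorname{ex}(A,B)\ge|\bar A|-1+\operatorname{ex}(\bar A,\bar B).$$
If $|\bar B|=1$, then $|\bar A|-1\ge e-1$. Otherwise apply the induction hypothesis. ∎

Consider a box consisting of proper parts $Q_1,\dots,Q_j$, with union $\Omega$ and $|\Omega|<p$. Fix a transversal $T$, and suppose that each transversal $T'$ is assigned an element $z(T')\in\Omega$. Put
$$V=\{c\in\mathbb F_p^\Omega:\ c(z(T'))=c(T)-c(T')\text{ for all transversals }T'\}.\tag{2}$$
Call a part *flat* if every $c\in V$ is constant on it.

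**Lemma 5.4.**

(i) *If $Q_i$ is the only part that is not flat, then $\dim V\le j+(|Q_i|-2)/2$. In all other cases $\dim V\le j$.*

(ii) *If all parts have size $2$ and $\dim V=j$, then all the elements $z(T')$ lie in one part.*

*Proof.* Let $\hat x\in V^*$ be evaluation at $x$, and put $A_i=\{\hat x:x\in Q_i\}$. These sets span $V^*$. Let $\Sigma$ be the translate of $A_1+\dots+A_j$ by $-\sum_{x\in T}\hat x$. It contains $0$. Let $e$ be the dimension of its span.

By (2), $-\Sigma$ consists of the evaluations at the elements $z(T')$. Suppose that $r$ parts contain such an element. For each of these, $A_i$ lies in the span of $\Sigma$, while each other part contributes at most one more dimension. Therefore
$$\dim V\le e+j-r,\qquad|\Sigma|\le r+\sum_i(|A_i|-1).\tag{3}$$

(i) If all parts are flat, then $e=0$. If at least two are not flat, Lemma 5.3 and Cauchy–Davenport give
$$|\Sigma|\ge e+\sum_i(|A_i|-1),\tag{4}$$
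so $e\le r$. In both cases $\dim V\le j$.

Suppose that only $Q_1$ is not flat, and let $a\in A_1$ correspond to its element of $T$. For every $\alpha\in A_1$, the vector $a-\alpha$ lies in some $A_i$. Hence $V^*$ is spanned by the $j-1$ values of the flat parts, by $a$, and by one member of each two-element set $\{\alpha,a-\alpha\}\subseteq A_1$. Since $0=a-a$ lies in some $A_i$, one vector in this list can be taken to be zero. Thus $\dim V\le j-1+|Q_1|/2$.

(ii) Here (3) gives $r\le e$, while $2^e\le|\Sigma|\le2r$. If $r>1$, then $r=e=2$, and $-\Sigma$ is the disjoint union of two of the sets $A_i$, each of size $2$. By (4), all other parts are flat. So $-\Sigma$ is a parallelogram with independent sides $\alpha,\beta$, split into a pair with difference $\pm\alpha$ and a pair with difference $\pm\beta$. This is impossible. ∎

### 5.3. A nearly optimal admissible pair

**Theorem 5.5.** *Let $q\in[0,\frac12]$ and $0<\varepsilon<\frac14$. There is an integer $h$ such that, for every prime $p$, a set $X$ of size $\nu=hp$ carries a random admissible pair $(G,W)$ with the following properties.*

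(i) *$\Pr(S\in G)\le 2/((1-q)\nu)$ for every $S\subseteq X$.*

(ii) *$\Pr(T\notin W)\le9\varepsilon+o(1)$ whenever $p\to\infty$ and $|T|/\nu\to q$.*

*Proof.* By Theorem 4.1, there is a coloring $\chi$ of the subsets of $[b]$ by $\mathbb Z_m$, with $(1-q)b\le m\le(1+\varepsilon)(1-q)b$ and defect at most $\varepsilon q$. For $q=0$ use the sum modulo $b$. Put $\lambda=\lceil1/\varepsilon\rceil$ and $h=\lambda b$.

*The construction.* Divide $X$ at random into $\lambda$ equal slices indexed by $\mathbb Z_\lambda$, and let $g(x)$ be the slice of $x$. Independently for $s=0$ and $s=1$, divide each slice at random into $p$ blocks indexed by $\mathbb F_p$. Identify each block with $[b]$ at random. Call these the $s$-blocks, and let $c_s(x)$ be the index of the $s$-block containing $x$.

Choose $\rho\in\mathbb Z_\lambda$, $\rho_s\in\mathbb F_p$ and $\rho'_s\in\mathbb Z_m$ uniformly and independently. Let $G_s$ consist of the sets $S$ with
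$$g(S)=\rho+s,\qquad c_s(S)=\rho_s,\qquad\sum_{s\text{-blocks }B}\chi(S\cap B)=\rho'_s .$$
Put $G=G_0\cup G_1$. Since $\Pr(S\in G_s)=1/(\lambda pm)$, property (i) holds.

Let $W_0$ consist of the sets $T$ that satisfy the following five conditions.

1. For $s=0,1$ there is exactly one $z\notin T$ with $T+z\in G_s$. Denote it by $z_s(T)$.
2. No $a\in T$ satisfies $T+z_0(T)+z_1(T)-a\in G_0$.
3. $g(T)\ne\rho$.
4. For $s=0,1$, no element other than $z_s(T)$ has the same pair $(c_0,c_1)$ as $z_s(T)$.
5. An independent coin attached to $T$, with success probability $1-\varepsilon$, succeeds.

Call a box *closed* if each of its transversals $T$ lies in $W_0$ and has both $z_0(T)$ and $z_1(T)$ in the union of the parts. Obtain $W$ from $W_0$ by deleting all transversals of closed boxes. A box violating admissibility would be closed, so $(G,W)$ is admissible.

*The five conditions.* Fix $T$ with $|T|/\nu\to q$. The first two equations for $T+z\in G_s$ confine $z$ to one uniformly random $s$-block. The trace $R$ of $T$ on this block has limiting law $\mu_q$. The third equation prescribes a uniformly random value for $\chi(R+z)$. So for each $s$, condition 1 holds with probability at least
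$$(1-q-\varepsilon)b/m-o(1)\ge1-3\varepsilon-o(1).$$

The elements $z_0(T)$ and $z_1(T)$ lie in different slices. If condition 2 fails, then $a$ lies in the $0$-block of $z=z_1(T)$, and $\chi(R+z-a)=\chi(R)$, where $R$ is the trace of $T$ on that block. Thus the pair $(R+z,z)$ is bad. Given the slices, $z$ is independent of the $0$-blocks. For $q>0$ the probability is therefore at most the defect divided by $q$, plus $o(1)$, which is at most $\varepsilon+o(1)$. For $q=0$, the set $R$ is empty with probability $1-o(1)$.

Conditions 3 and 5 each fail with probability at most $\varepsilon$. Condition 4 fails with probability $O(1/p)$, because $z_s(T)$ is independent of $c_{1-s}$ given the slices. Hence $\Pr(T\notin W_0)\le9\varepsilon+o(1)$.

It remains to show that $T$ is a transversal of a closed box with probability $o(1)$.

*Generated boxes.* Given such a box, start from the singletons of $T$. While some $z_s(T')$, for a current transversal $T'$, lies outside the current box, take the first one in a fixed order and add it to its part. This produces a closed box, which we call *generated*. Each of its proper parts contains some $z_s(T')$. Once all random choices except the coins are fixed, a generated box is determined by the sequence of parts that were enlarged.

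Let a generated box have $j\ge1$ proper parts, with union $\Omega$. Suppose that $j=1$. The set $g(\Omega)$ is then invariant under two reflections $x\mapsto\alpha-x$ and $x\mapsto\alpha+1-x$, so it is all of $\mathbb Z_\lambda$. Some transversal then violates condition 3. Thus $j\ge2$.

*Large boxes.* Let the largest part have size $a$, and suppose that the other parts were enlarged $d$ times in all. For given $d$ there are at most $\nu^{2d+1}$ possible sequences. The box has at least $\max\{a(d+1),2^j\}$ transversals, and all their coins must succeed. Boxes with $a\ge\log^2\nu$ therefore occur with probability at most
$$\sum_{d\ge0}\nu^{2d+1}(1-\varepsilon)^{(d+1)\log^2\nu}=o(1).$$
Put $J=(\log\log\nu)^2$. Boxes with $a<\log^2\nu$ and $j\ge J$ occur with probability at most
$$\sum_{j\ge J}\nu^{3j\log^2\nu}(1-\varepsilon)^{2^j}=o(1).$$

*Small boxes.* There remain the boxes with $2\le j<J$ and $w=|\Omega|\le\log^3\nu$. Let $V_s$ be the space (2) defined by $z_s$ on the proper parts. The equations $c_s(T')+c_s(z_s(T'))=\rho_s$ give
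$$c_s|_\Omega-(\rho_s-c_s(T))\mathbf 1\in V_s.\tag{5}$$
So $c_s$ is constant on every part that is flat for $V_s$. By condition 4, no part is flat for both spaces. Since $j\ge2$, the exceptional case of Lemma 5.4(i) cannot occur for the same part in both spaces. Therefore
$$\dim V_0+\dim V_1\le2j+\tfrac12(w-2j).$$

If $w=2j$, then moreover $\dim V_0<j$. Otherwise, by Lemma 5.4(ii), all $z_0(T')$ lie in one part, which consists of $z_0(T)$ and an element of $T$. Then $z_1(T)$ lies in another part, together with some $a\in T$. The transversal $T'=T-a+z_1(T)$ has $z_0(T')=z_0(T)$, contrary to condition 2.

In all cases, then,
$$w-\dim V_0-\dim V_1\ge\max\{1,\tfrac12(w-2j)\}\ge\frac w{4J}.\tag{6}$$

We finish with a union bound. For given $w$, at most $(\nu w)^w$ boxes have $T$ as a transversal. Each $V_s$ is defined by at most $w$ equations, and each equation is specified by $j+1$ elements of $\Omega$. So there are at most $w^{(J+1)w}$ candidates for each space.

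Fix the slices, a box, and two candidates satisfying (6). The vector $c_s|_\Omega$ takes any given value with probability at most $(2/p)^w$, and it is independent of $\rho_s-c_s(T)$. Hence the two events (5) are independent and have probabilities at most $p^{\dim V_s}(2/p)^w$. The total probability is at most
$$\sum_{4\le w\le\log^3\nu}\left(4h\,w^{2J+3}\,p^{-1/(4J)}\right)^w.$$
This is $o(1)$, because $(2J+3)\log w=O((\log\log\nu)^3)$ is negligible compared with $(\log p)/J$. ∎

### 5.4. Proof of Theorem 3.3

The lower bound is (1). For the upper bound, pass to a subsequence along which $k/n\to q\le\frac12$. Fix $\varepsilon<\frac14$, and take $h$ from Theorem 5.5. By the prime number theorem we can write $[n]=X\cup Y$, with $X,Y$ disjoint, $|X|=hp$ for a prime $p$, and $|Y|=(\sqrt\varepsilon+o(1))n$.

Take $(G,W)$ on $X$ from Theorem 5.5. Take $F$ on $Y$ from Lemma 5.2, with parameter $k/n$. Combine them by Lemma 5.1, and keep only the sets of size $k$. The resulting family contains a transversal of every partition into $k$ parts.

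Let $S$ be a uniformly random $k$-set. For $R\subseteq Y$,
$$\Pr(S\cap Y=R)=\mu_{k/n}(R)\,\frac{\Pr(\operatorname{Bin}(|X|,k/n)=k-|R|)}{\Pr(\operatorname{Bin}(n,k/n)=k)} .$$
Since $|X|\ge n/2$, Stirling's formula shows that the numerator is $O(k^{-1/2})$ and the denominator has exact order $k^{-1/2}$. Hence $\Pr(S\cap Y\in F)\le C/|Y|$ for an absolute constant $C$.

By Hoeffding's inequality, $|S\cap X|/|X|$ is within $n^{-1/3}$ of $k/n$ except with probability $o(1/n)$. Theorem 5.5(ii) applies uniformly to the sets $S\cap X$ in this range. The expected proportion of $k$-sets in our family is therefore at most
$$\frac2{(1-q)|X|}+(9\varepsilon+o(1))\frac C{|Y|}+o\Big(\frac1n\Big)=\frac1n\left(\frac2{(1-q)(1-\sqrt\varepsilon)}+9C\sqrt\varepsilon+o(1)\right).$$
Letting $\varepsilon\to0$ completes the proof. ∎

The restriction $q\le\frac12$ is used essentially in Theorem 4.1, where both the sets $R+z$ and the sets $R-z$ must be distinguished by about $(1-q)b$ colors. We do not know whether (1) remains asymptotically exact when $k/n$ tends to a limit strictly between $\frac12$ and $1$. That range does not affect Corollary 3.4.

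## REFERENCES

1. J. L. Arocha, J. Bracho, and V. Neumann-Lara, On the minimum size of tight hypergraphs, *J. Graph Theory* 16:319–326 (1992).
2. R. D. Baker, J. H. van Lint, and R. M. Wilson, On the Preparata and Goethals codes, *IEEE Trans. Inform. Theory* 29:342–345 (1983).
3. Cs. Bujtás and Zs. Tuza, Smallest set-transversals of $k$-partitions, *Graphs Combin.* 25:807–816 (2009).
4. J. N. Cooper, R. B. Ellis, and A. B. Kahng, Asymmetric binary covering codes, *J. Combin. Theory Ser. A* 100:232–249 (2002).
5. R. W. Cottle and J. A. Ferland, Matrix-theoretic criteria for the quasi-convexity and pseudo-convexity of quadratic functions, *Linear Algebra Appl.* 5:123–136 (1972).
6. J. A. Ferland, Positive subdefinite matrices, *Linear Algebra Appl.* 31:233–244 (1980).
7. R. L. Graham and N. J. A. Sloane, Lower bounds for constant weight codes, *IEEE Trans. Inform. Theory* 26:37–43 (1980).
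8. M. Krivelevich, B. Sudakov, and V. H. Vu, Covering codes with improved density, *IEEE Trans. Inform. Theory* 49:1812–1815 (2003).
9. B. Martos, Subdefinite matrices and quadratic forms, *SIAM J. Appl. Math.* 17:1215–1223 (1969).
10. O. Pikhurko, Constructions of Turán systems that are tight up to a multiplicative constant, arXiv:2406.07443.
11. F. P. Preparata, A class of optimum nonlinear double-error-correcting codes, *Information and Control* 13:378–400 (1968).
12. V. Rödl, On a packing and covering problem, *European J. Combin.* 6:69–78 (1985).
13. F. Sterboul, A new combinatorial parameter, in *Infinite and Finite Sets* (Keszthely, 1973), Colloq. Math. Soc. János Bolyai 10, North-Holland, 1975, pp. 1387–1404.
14. M. Zhang and P. Ding, A stronger Sylvester's criterion for positive semidefinite matrices, arXiv:2501.00894.
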